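\documentclass[onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{enumitem}
\usepackage{stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\wt}{wt}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{A counting proof of the conditions for unique reconstruction of constant-weight strings from prefix-suffix compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polymer-based storage leads to the question of when a multiset of binary strings is determined, up to reversal, by the compositions of all its prefixes and suffixes. For strings of a common length and a common weight, Yang and Chen answered this question in terms of the number of intervals on which the running weights of two strings disagree. We give a short, self-contained proof of their theorem in full. The sufficiency of their conditions, which takes up most of the original proof, is obtained by counting these intervals in two ways and examining the case of equality.
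\end{abstract}

\section{Introduction}
Synthetic polymers can store binary data as chains of two monomers of different masses. A mass spectrometer reads such a chain by breaking it and weighing the fragments. In an idealized model, this reveals the composition of each fragment, i.e., its number of zeros and its number of ones, but not the order of its symbols. It is therefore natural to ask which data can be recovered from compositions alone.

The authors of \cite{acharya} studied this question for a single string when the compositions of all substrings are known. The model in which only prefixes and suffixes are observed was proposed in \cite{gabrys}, where codes were designed for recovering several strings from their pooled compositions. In this model, the single strings that are determined up to reversal were characterized in \cite{ye}, and codes for erroneous compositions were constructed in \cite{gabrys,ye,chen}. Yang and Chen \cite{yang} then characterized the uniquely reconstructible multisets of any number of strings, not necessarily distinct, that have the same length and the same weight.

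The conditions of \cite{yang} are easy to state, but the proof of their sufficiency is long. It sorts the strings by median weight, locates the branching and merging points on their running weights, and matches multiplicities between two reconstructions, class by class. This occupies six lemmas and three propositions \cite[Sec.~III-B and Appendices]{yang}. We know of no other proof for an arbitrary number of strings.

In this paper, we prove the same theorem without that structural analysis. Fix a string, and count its intervals of disagreement with all members of a multiset of $h$ strings and with their reversals. The total depends only on the prefix-suffix compositions of the multiset. Now suppose there are two reconstructions, with their common strings cancelled, and take the fixed string from the one that satisfies the conditions. The total is at most $2h$ when computed in that reconstruction and at least $2h$ when computed in the other. A short symmetry argument rules out equality.

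Several ingredients come from earlier work. The running-weight formulation and the swaps used for necessity are those of \cite{yang}, which build on \cite{ye}; for necessity we only shorten the check that a swap gives a new multiset. The total that we count is, up to a sign and an additive constant, the excess flow used in \cite{khan} to study flow decompositions (see Remark~\ref{re:flow}). Our contribution is to show that this one count, together with its case of equality, proves sufficiency. No result of these papers is assumed in the proofs.

Section~\ref{sec:n} fixes the notation. Section~\ref{sec:conditions} states and proves the theorem, and Section~\ref{sec:conclusion} contains some closing comments.

\section{Notation and preliminaries}\label{sec:n}
Fix integers $n\geq 1$ and $0\leq\bar w\leq n$. We write $[a,b]$ for the set of integers from $a$ to $b$, and put $[n]=[1,n]$ and $\llb n\rrb=[0,n]$. The indicator of a statement $E$ is $\ind{E}$. A binary string $\bm t$ of length $l$ with $\wt(\bm t)$ ones has \emph{weight} $\wt(\bm t)$ and \emph{composition} $(l-\wt(\bm t),\wt(\bm t))$.

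\begin{defn}
For a multiset $U$ of binary strings, $M(U)$ is the multiset of the compositions of all nonempty prefixes and all nonempty suffixes of the members of $U$. A whole string counts once as a prefix and once as a suffix. We write $V\sim U$ if $V$ can be obtained from $U$ by reversing some of its members.
\end{defn}

Let $H$ be a multiset of $h\geq1$ strings of length $n$ and weight $\bar w$, and let $M=M(H)$. A multiset $U$ is \emph{compatible} with $M$ if $M(U)=M$. Any such $U$ again consists of $h$ strings of length $n$ and weight $\bar w$, because $M$ has $2h$ compositions of each length in $[n]$ and no others, and those of length $n$ have weight $\bar w$. Let $\mathcal H$ be the set of $\sim$-classes of compatible multisets. Unique reconstruction up to reversal means $|\mathcal H|=1$.

\begin{defn}
A \emph{path} is a function $p\colon\llb n\rrb\to\mathbb Z$ with $p(0)=0$, $p(n)=\bar w$, and $p(l)-p(l-1)\in\{0,1\}$ for $l\in[n]$. Its \emph{reversal} is the path $p^*(l)=\bar w-p(n-l)$.
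\end{defn}

We identify a string of length $n$ and weight $\bar w$ with the path $p$ for which $p(l)$ is the weight of its length-$l$ prefix. Then $p^*$ is the reversed string, and $p^*(l)$ is the weight of the length-$l$ suffix.

\begin{defn}
A \emph{cumulative weight function} (CWF) of a multiset of paths $U=\{p_1,\ldots,p_h\}$ is the list
\[
f=(f_1,\ldots,f_{2h})=(p_1,p_1^*,\ldots,p_h,p_h^*).
\]
It is a \emph{solution} to $M$ if $U$ is compatible with $M$. We let $m\mapsto m^*$ exchange the indices $2j-1$ and $2j$, so that $f_{m^*}=f_m^*$.
\end{defn}

These are exactly the solutions to $M$ in the sense of \cite{yang}, where $f_m(l)$ is also written $f(l,m)$. If $f$ and $g$ are CWFs of two multisets $U$ and $V$ of $h$ paths, then $M(U)=M(V)$ if and only if
\begin{equation}\label{eq:levels}
\{f_m(l)\mid m\in[2h]\}=\{g_m(l)\mid m\in[2h]\}\quad\text{as multisets, for every } l\in\llb n\rrb .
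\end{equation}

\begin{defn}
For paths $p,q$, let $D(p,q)=\{l\mid p(l)\neq q(l)\}\subset[1,n-1]$. The maximal nonempty runs of consecutive integers in $D(p,q)$ are the \emph{maximal intervals} between $p$ and $q$. Their number is denoted by $\nu(p,q)$.
\end{defn}

Note that $\nu(p,q)=0$ if and only if $p=q$. Also, $p(l)-p^*(l)=p(l)+p(n-l)-\bar w$, so $D(p,p^*)$ is invariant under the reflection $l\mapsto n-l$. In particular, this reflection exchanges the first and the last maximal interval between $p$ and $p^*$.

\section{Necessary and sufficient conditions for unique reconstruction}\label{sec:conditions}

The following is \cite[Theorem~5]{yang}.

\begin{theorem}\label{thm:main}
Let $M$ be the prefix-suffix compositions of a multiset of $h\geq1$ binary strings of length $n$ and weight $\bar w$, and let $f$ be a solution to $M$. Then $|\mathcal H|=1$ if and only if both of the following hold:
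\begin{enumerate}[label=(\roman*)]
\item\label{c1} $\nu(f_m,f_{m^*})\leq 2$ for all $m\in[2h]$;
\item\label{c2} $\nu(f_{m_1},f_{m_2})\leq 1$ for all $m_1,m_2\in[2h]$ with $m_2\neq m_1^*$.
\end{enumerate}
\end{theorem}

Throughout the proof, $U$ denotes the multiset of which $f$ is a CWF.

\subsection{Necessity}
Let $p,q$ be paths, and let $J$ be the union of some, but not all, of the maximal intervals between them, with $J\neq\emptyset$. To \emph{swap on $J$} is to set
\[
(p'(l),q'(l))=\begin{cases}(q(l),p(l)),& l\in J,\\ (p(l),q(l)),& l\notin J.\end{cases}
\]
A point adjacent to $J$ lies in $J$ or outside $D(p,q)$. Hence, on any two consecutive points, each of $p',q'$ coincides with $p$ or with $q$, and so $p',q'$ are paths. Since $\emptyset\neq J\neq D(p,q)$, neither of them equals $p$ or $q$. Moreover, for every $l$ we have the multiset equalities
\begin{equation}\label{eq:swap}
\{p'(l),q'(l)\}=\{p(l),q(l)\},\qquad \{(p')^*(l),(q')^*(l)\}=\{p^*(l),q^*(l)\}.
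\end{equation}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Suppose \ref{c1} fails, so that $\nu(p,p^*)\geq3$ for some $p\in U$. Swap $p$ and $q=p^*$ on the union $J$ of their first and last maximal intervals. Since $J$ is invariant under $l\mapsto n-l$, we have $q'=(p')^*$. By \eqref{eq:levels} and \eqref{eq:swap}, replacing $p$ by $p'$ in $U$ gives a multiset $V$ compatible with $M$. As $p'\notin\{p,p^*\}$, we have $V\not\sim U$.

Suppose \ref{c2} fails. After reversing members of $U$ if necessary, $U$ has two members $p,q$ with $\nu(p,q)\geq2$. Swap them on their first maximal interval. By \eqref{eq:levels} and \eqref{eq:swap}, replacing $p,q$ by $p',q'$ gives a compatible multiset $V$. If $V\sim U$, then $\{p',q'\}\sim\{p,q\}$, and since $p',q'\notin\{p,q\}$, this forces $\{p',q'\}=\{p^*,q^*\}$. Thus $p'-q'$ is the sequence $p-q$ read backwards, up to an overall sign. In particular, the product of the first and last nonzero terms is the same for both sequences. But the swap negates the first nonzero term and keeps the last, a contradiction. Hence $V\not\sim U$.
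\end{proof}

\subsection{Sufficiency}
We need two lemmas. The first provides the quantity to be counted in two ways.

\begin{lemma}\label{le:count}
If two CWFs $f,g$ satisfy \eqref{eq:levels}, then for every path $p$,
\[
\sum_{m=1}^{2h}\nu(p,f_m)=\sum_{m=1}^{2h}\nu(p,g_m).
\]
\end{lemma}
\begin{proof}
Fix $l\in[n]$ and let $w=p(l-1)$. A maximal interval between $p$ and a path $q$ starts at $l$ if and only if $q(l-1)=w$ and $q(l)\neq p(l)$. Since the increments of $q$ are $0$ or $1$, the indicator of this event equals
\[
\begin{cases}
\ind{q(l)>w}-\ind{q(l-1)>w}, & \text{if } p(l)=w,\\
\ind{q(l-1)\geq w}-\ind{q(l)>w}, & \text{if } p(l)=w+1.
\end{cases}
\]
Each term involves the value of $q$ at just one point. By \eqref{eq:levels}, its sum over $q=f_1,\ldots,f_{2h}$ equals its sum over $q=g_1,\ldots,g_{2h}$. Summing over $l$ proves the lemma.
\end{proof}

The second lemma will rule out equality in the count.

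\begin{lemma}\label{le:two}
If $p,q$ are paths with $\nu(p,p^*)=\nu(q,q^*)=2$, then $\nu(q,p)\geq2$ or $\nu(q,p^*)\geq2$.
\end{lemma}
\begin{proof}
Let $k=\lfloor n/2\rfloor$. If the first maximal interval between $p$ and $p^*$ ends at $a$, then the second starts at $n-a\geq a+2$, so $a<k<n-a$. Thus $D(p,p^*)$ misses $k$ and has points on both sides of $k$. From $p(k)=p^*(k)=\bar w-p(n-k)$ and $p(n-k)-p(k)\in\{0,1\}$, we get $p(k)=\lfloor\bar w/2\rfloor$. The same applies to $q$, so $p,p^*,q$ all agree at $k$.

Suppose $\nu(q,p)\leq1$ and $\nu(q,p^*)\leq1$. Then each of $D(q,p)$ and $D(q,p^*)$ lies on one side of $k$. Their union contains $D(p,p^*)$, so they lie on opposite sides. Exchanging $p$ and $p^*$ if necessary, we have $q=p$ on $[0,k]$ and $q=p^*$ on $[k,n]$. Reversing the latter equality gives $q^*=p$ on $[0,n-k]\supseteq[0,k]$. Hence $q=q^*$ on $[0,k]$, although $D(q,q^*)$ has points on both sides of $k$. This is a contradiction.
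\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Suppose \ref{c1} and \ref{c2} hold, and that $M(V)=M(U)$ for some $V\not\sim U$. As long as a member of $U$ and a member of $V$ are equal up to reversal, delete one copy of each. This preserves $M(V)=M(U)$, $V\not\sim U$, and both conditions. We may therefore assume that $U$ and $V$ each have $h\geq1$ members and that their CWFs $f$ and $g$ have no path in common.

For every $i\in[2h]$, we then have
\begin{equation}\label{eq:main}
2h\;\leq\;\sum_{m=1}^{2h}\nu(f_i,g_m)\;=\;\sum_{m=1}^{2h}\nu(f_i,f_m)\;\leq\;0+2+(2h-2)\;=\;2h.
\end{equation}
The first inequality holds because $f_i\neq g_m$ for all $m$, and the equality after it is Lemma~\ref{le:count}. The second inequality treats the terms $m=i$, $m=i^*$, and the remaining $2h-2$ terms separately, using \ref{c1} and \ref{c2}. So both inequalities are tight, and
\[
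\nu(f_i,g_m)=1\quad\text{and}\quad\nu(f_i,f_{i^*})=2\qquad\text{for all } i,m\in[2h].
\]
If $h\geq2$, then in view of \ref{c2}, the paths $p=f_1$ and $q=f_3$ contradict Lemma~\ref{le:two}. If $h=1$, then \eqref{eq:levels} gives $D(g_1,g_2)=D(f_1,f_2)$, so $\nu(g_1,g_1^*)=2$, and the paths $p=f_1$ and $q=g_1$ contradict Lemma~\ref{le:two}.
\end{proof}

\begin{remark}\label{re:flow}
The paths $f_1,\ldots,f_{2h}$ add up to a flow of value $2h$ on the lattice. That $M$ determines this flow is \cite[Proposition~4]{yang}, and the proof of Lemma~\ref{le:count} uses the same differences of tail counts. For a path $p$ in the support of the flow, $2h-\sum_m\nu(p,f_m)$ is the excess flow of $p$ in the sense of \cite{khan}. By \cite[Theorem~1]{khan}, a path occurs in every flow decomposition if and only if its excess flow is positive. Under \ref{c1} and \ref{c2}, a member $p$ of $U$ with $\nu(p,p^*)=2$ has excess flow zero, so this criterion alone does not give Theorem~\ref{thm:main}. For example, the string $0101$ is uniquely reconstructible, yet the pairs $(0101,1010)$ and $(0110,1001)$ give the same flow. The second pair is excluded only because its members are not reversals of each other. Lemma~\ref{le:two} is where this constraint enters the proof.
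\end{remark}

\section{Concluding remarks}\label{sec:conclusion}
For strings of a common length and weight, the sufficiency of the conditions of \cite{yang} comes down to the count \eqref{eq:main} and its case of equality. The constants $2$ and $1$ in the conditions fit this count exactly: a path has no interval of disagreement with itself, which leaves room for one extra interval.

The authors of \cite{yang} ask for a characterization when the weights may differ, and we do not settle that question. The proof of Lemma~\ref{le:count} makes no use of the final values of the paths, whereas Lemma~\ref{le:two} and the swaps do. Can the count be combined with a suitable exchange between strings of different weights to give a characterization in general?

\end{document}
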